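# How many iterations does the covariant re-fitting need? Uniform bounds for the differentiated primal-dual solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariant least-square re-fitting (CLEAR) is computed by differentiating a primal-dual solver along its iterations. Its known convergence theorem is asymptotic, is limited to $\ell_1$ analysis, and requires a rank condition and a threshold tuned from the unknown solution. We give non-asymptotic guarantees for the solver without threshold. Under Gaussian noise, the mean-square error on the Jacobian of the prediction, averaged over $k$ iterations, is $O(1/\log k)$ per coordinate for every $\ell_1$ analysis problem. No rank condition, margin or condition number is involved, and we show that this rate is optimal. The same rate holds for $\ell_1-\ell_2$ analysis with an injective degradation, which includes isotropic total-variation denoising. For the anisotropic total-variation on any graph it improves to $O(k^{-1/4})$. Re-fitting therefore takes polynomially many iterations for the anisotropic total-variation, whereas it can take exponentially many for a general analysis operator.

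**1. Introduction.** Sparse regularizations shrink the amplitudes they recover. The CLEAR method of Deledalle, Papadakis, Salmon and Vaiter [6] corrects this effect by applying the Jacobian of the estimator to the data. This product is obtained by running the primal-dual algorithm of [4] together with its derivative.

The guarantee for this procedure is Theorem 21 of [6], which goes back to [5]. For $\ell_1$ analysis, it states that the differentiated iterates converge to the re-fitting under two conditions. The degradation must be injective on the model subspace, and the derivative must be modified by a threshold lying below the smallest non-zero analysis coefficient of the solution. The theorem gives no number of iterations. For blocks of size larger than one, convergence is observed but not proved in [6, 7].

Derivatives of non-smooth solvers have since been studied in more general settings. They converge almost everywhere when the iteration is a strict contraction [3], with rates given in [9]. Other results rely on partial smoothness and non-degeneracy [14], or on regularity and strong convexity of a saddle-point problem [2]. Non-asymptotic bounds for the identification of active constraints are given in [8], in terms of a stability radius and a subregularity modulus. In all these works the speed depends on a contraction factor or on a margin of the instance, which can be arbitrarily unfavorable.

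In this paper, we use the noise of the observation to remove such quantities. Theorem 2 bounds the error on the whole Jacobian in terms of the dimensions and of the distance from the initialization to the solution. In the $\ell_1$ case nothing else enters the bound. Theorem 4 gives a matching lower bound. To our knowledge, these are the first bounds of this kind for a differentiated solver.

The proof has two parts. An energy inequality upgrades the weak convergence of the Jacobians, which comes from Gaussian integration by parts, to a strong one. The loss in this step is the sensitivity of the limit Jacobian to a small perturbation of the noise, and we bound it by counting solutions of polynomial systems.

Several tools are borrowed. The link between noise sensitivity and Hermite expansions is used as in [12], and the rotation of Gaussian vectors as in [11]. Bounding volumes by counting fibers is classical in tame geometry [21], and turning a log-determinant bound into a logarithmic count of singular values is an idea of [13]. Our lower bound builds on the compact polyhedral approximations of [1, 20].

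Our guarantees hold in the mean, over the noise and over the iterations. They do not assert convergence of the last iterate for each fixed observation. Subsection 2.4 shows that no bound uniform in the observation exists.

**2. Background models and notation.** We observe
$$y=\Phi x_0+sY, \tag{1}$$
where $\Phi\in\mathbb R^{n\times p}$, $x_0\in\mathbb R^p$ is arbitrary, $s>0$, and $Y$ is a standard Gaussian vector. For $\lambda>0$ and a linear map $\Gamma=(\Gamma_i)_{i\le m}:\mathbb R^p\to(\mathbb R^b)^m$, we consider
$$\hat x(y)\in\operatorname*{argmin}_x\ \tfrac12\|\Phi x-y\|^2+\lambda\sum_{i=1}^m\|\Gamma_ix\| . \tag{2}$$
The case $b=1$ is the $\ell_1$ analysis. It contains the anisotropic total-variation (aniso-TV), for which $\Gamma$ is the incidence matrix of a graph. The isotropic one (iso-TV) on images has $b=2$.

**2.1. Notation.** The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|f\|_{L^2}^2=\mathbb E\|f\|^2$. We write $\nabla f$ for the Jacobian with respect to $y$, and $\operatorname{av}_j=\frac1k\sum_{j=1}^k$. The projection on a closed convex set $\mathcal D$ is $\Pi_{\mathcal D}$, and $\Pi_v^\perp$ is the projector on the orthogonal of a vector $v\neq0$. We set $\mathcal B_\lambda=\{z:\|z_i\|\le\lambda \text{ for all } i\}$. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

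**2.2. The estimator and its Jacobian.** By duality, all solutions of (2) give the same prediction
$$\hat\mu(y)=\Phi\hat x(y)=y-\Pi_{\mathcal D}(y),\qquad \mathcal D=\{r:\Phi^\top r\in\Gamma^\top\mathcal B_\lambda\}.$$
This map is semi-algebraic and 1-Lipschitz, and it is the gradient of a convex function. It is smooth on an open set of full measure, where $P=\nabla\hat\mu$ is symmetric with $0\preceq P\preceq\mathrm{Id}$.

Let $\hat a=\Gamma\hat x(y)$, $\mathcal I=\{i:\hat a_i\ne0\}$ and $\mathcal T(y)=\{h:\Gamma_ih=0\text{ for } i\notin\mathcal I\}$.

When $b=1$, the map $\hat\mu$ is piece-wise affine, and $P$ is almost everywhere (a.e.) the orthogonal projector on $\Phi\mathcal T(y)$ [18]. The CLEAR re-fitting then satisfies $\Phi\mathcal R_{\hat x}(y)=Py$ [6].

When $\Phi$ is injective, $\hat x=\Phi^+\hat\mu$ has Jacobian $J=\Phi^+P$. The set $\mathcal I$ is locally constant a.e., by semi-algebraicity. Differentiating the optimality condition on $\mathcal T(y)$, as in [19], gives for all $d\in\mathbb R^n$ and $h\in\mathcal T(y)$
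$$\langle d-Pd,\Phi h\rangle=\sum_{i\in\mathcal I}\frac{\lambda}{\|\hat a_i\|}\langle\Pi^\perp_{\hat a_i}\Gamma_iJd,\Gamma_ih\rangle .$$
The choice $h=Jd$ yields
$$P-P^2=\sum_{i\in\mathcal I}\frac{\lambda}{\|\hat a_i\|}(\Gamma_iJ)^\top\Pi^\perp_{\hat a_i}(\Gamma_iJ). \tag{3}$$
Here the re-fitting is a combination of $\hat x(y)$ and $Jy$ [6, Section 5.4]. In both cases, the quantity to be computed is $Py$.

**2.3. The joint solver.** Let $\sigma,\tau>0$ with $\sigma\tau\|\Gamma\|_{\rm op}^2<1$. We start from $x^0=0$, $z^0=0$ and iterate
$$\begin{cases}x^{j}=(\mathrm{Id}+\tau\Phi^\top\Phi)^{-1}\big(x^{j-1}+\tau(\Phi^\top y-\Gamma^\top z^{j-1})\big),\\ w^{j}=z^{j-1}+\sigma\Gamma(2x^{j}-x^{j-1}),\\ z^{j}=\Pi_{\mathcal B_\lambda}(w^{j}).\end{cases} \tag{4}$$
For a direction $d$, the variables $(\tilde x^j,\tilde w^j,\tilde z^j)$ start from zero and follow the first two lines of (4) with $d$ in place of $y$. The third line becomes
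$$\tilde z^j_i=\begin{cases}\tilde w^j_i&\text{if }\|w_i^j\|\le\lambda+\beta,\\ \frac{\lambda}{\|w_i^j\|}\Pi^\perp_{w_i^j}\tilde w^j_i&\text{otherwise.}\end{cases} \tag{5}$$
These are the schemes (47) and (49) of [6], with extrapolation parameter 1 and the dual index shifted by one. We write $\tilde x^j=J^jd$. The re-fitting uses $d=y$.

Theorem 21 of [6] assumes $b=1$, that $\Phi$ is injective on $\mathcal T(y)$, and that $0<\beta<\sigma\min_{i\in\mathcal I}|\hat a_i|$. **From Section 3 on, we take $\beta=0$.**

We set $u^j=(x^j,z^j)$, and $\|u\|_M^2=\langle u,Mu\rangle$ with
$$M=\begin{pmatrix}\tau^{-1}\mathrm{Id}&-\Gamma^\top\\-\Gamma&\sigma^{-1}\mathrm{Id}\end{pmatrix},\qquad 0\prec M\preceq2\operatorname{diag}(\tau^{-1}\mathrm{Id},\sigma^{-1}\mathrm{Id}).$$
The fixed points of (4) are the primal-dual solutions of (2). We denote by $u^\star(y)=(x^\star,z^\star)$ the one of least $M$-norm.

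**2.4. Limitations.** Two scalar examples, with $\Phi=\lambda=1$, explain the form of our results.

First, a fixed threshold prevents convergence in the mean. Take $\Gamma=1$ and $1<y<1+\beta/\sigma$. Then $w^j\to1+\sigma(y-1)<1+\beta$, so the first case of (5) eventually applies and $\tilde x^j\to0$. The re-fitting equals $y$.

Second, no rate holds uniformly in $y$. Compare $\Gamma=(1,\eta,0)^\top$ and $\Gamma=(1,\eta/\sqrt2,\eta/\sqrt2)^\top$ for $1+\eta<y<1+\sqrt2\eta$. The re-fittings are $y$ and $0$. However, the last two dual variables need a number of iterations of order at least $1/\eta$ to saturate. Until then, $x^j$ and $\tilde x^j$ are the same for both operators.

**3. Uniform guarantees for the re-fitting.** We first fix the measure of error.

*Definition* 1. Let $N=n+p+mb$, and let $R>0$ satisfy $\mathbb E\|u^\star(y)\|_M^2\le R^2$. The *normalized number of iterations* and the *Jacobian error* are
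$$\bar k=\frac{Ns^2}{R^2}\,k,\qquad \mathcal E_k=\operatorname{av}_j\,\mathbb E\|\Phi J^j-P\|^2 .$$

The radius $R$ is the quantity that already governs the standard rate of (4). For denoising, one can take $R^2=2\,\mathbb E\|y\|^2/\tau+2m\lambda^2/\sigma$. For images with bounded intensities, $k/\bar k$ is thus bounded independently of the image size.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $x_0,\lambda,s$, all admissible $\sigma,\tau$, and all $k\ge2$.*

*(i) If $b=1$, then for all $\Phi$ and $\Gamma$,*
$$\mathcal E_k\le\frac{CN}{\log(2+\bar k)} .$$

*(ii) If $\Gamma$ is the incidence matrix of a graph and $\Phi$ is injective, with $\kappa=\|\Phi\|_{\rm op}\|\Phi^+\|_{\rm op}$, then*
$$\mathcal E_k\le CN\sqrt\kappa\;\bar k^{-1/4}.$$

*(iii) If $b$ is arbitrary and $\Phi$ is injective, then*
$$\mathcal E_k\le\frac{CN}{\log k}+\Theta^CNk^{-1/20},$$
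*where $\Theta=2+\max\{b,\ \lambda/s,\ 1/\sigma,\ 1/\tau,\ \|\Gamma\|_{\rm op},\ \|\Phi^+\|_{\rm op},\ R^2/(Ns^2)\}$.*

Parts (i) and (ii) are proved in Section 5, and part (iii) in Appendix A. Since the whole matrix is controlled, the direction $d$ may depend on the data.

**Corollary 3.** *Let $d=y$ and $\bar x^k=\operatorname{av}_j\tilde x^j$. Then*
$$\mathbb E\|\Phi\bar x^k-Py\|\le(\mathcal E_k\,\mathbb E\|y\|^2)^{1/2}.$$
*For $0<\eta<1$, all but a fraction $\eta$ of the iterates $\tilde x^j$, $j\le k$, satisfy the same bound with $\mathcal E_k/\eta$ in place of $\mathcal E_k$.*

*Proof.* We have $\|\Phi\tilde x^j-Py\|\le\|\Phi J^j-P\|\,\|y\|$. Apply the Cauchy–Schwarz inequality, and Markov's inequality over $j$ for the second claim. □

Consider TV denoising of a $p$-pixel image with bounded intensities, and fix $\lambda,s,\sigma,\tau$. For both aniso-TV and iso-TV, a prescribed Jacobian error per pixel is reached after a number of iterations independent of $p$. For aniso-TV, $k=O(p^4\varepsilon^{-8})$ iterations ensure $\mathbb E\|\bar x^k-\mathcal R_{\hat x}(y)\|\le\varepsilon\sqrt p$, whatever the image.

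The next theorem shows that the logarithm in (i) cannot be avoided, even for the single direction $d=y$.

**Theorem 4.** *Let $\sigma\tau\le1/10$, $\lambda=s=1$ and $x_0=0$. There are constants $c_1,C_1>0$, depending only on $\sigma$ and $\tau$, with the following property. For all integers $k\ge C_1$ and $r\ge1$, there are a masking operator $\Phi$ with $n=2r$ and an operator $\Gamma$ with $b=1$ and $\|\Gamma\|_{\rm op}^2<10$, such that $N\le C_1r\log k$, $\mathbb E\|u^\star\|_M^2\le C_1N$, and*
$$\min\big\{\mathcal E_k,\ \mathbb E\|\Phi\bar x^k-Py\|^2\big\}\ \ge\ c_1r\ \ge\ \frac{c_1}{C_1}\,\frac{N}{\log k}.$$

The proof is given in Appendix B.

*Remark* 5. For $r=1$, Theorem 4 shows that a constant accuracy on the re-fitting may require a number of iterations exponential in $N$. On the same problems, Lemma 7 below shows that the biased prediction has mean-square error $O(N/k)$. The proof of Theorem 4 also applies to any threshold $\beta\ge0$.

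**4. From weak to strong convergence.** Dividing $y$, $\lambda$ and the iterates by $s$ changes neither $J^j$ nor $P$. We therefore assume $s=1$. Let $a^j=(w^j-z^j)/\sigma$, which belongs to the normal cone of $\mathcal B_\lambda$ at $z^j$. All iterates are Lipschitz functions of $y$. We write $Z^j=\nabla z^j$, $A^j=\nabla a^j$ and $U^j=\nabla u^j$.

**Lemma 6.** *For a.e. $y$, we have $J^j=\nabla x^j$ and*
$$\langle A^j,Z^j\rangle=\sum_{i:\,a_i^j\ne0}\frac{\lambda}{\|a^j_i\|}\|\Pi^\perp_{a_i^j}A^j_i\|^2\ \ge0. \tag{6}$$

*Proof.* Where $\|w_i^j\|\ne\lambda$, the rule (5) is the chain rule. At a.e. point of the level set $\|w_i^j(y)\|=\lambda$, the gradient of $\|w_i^j\|^2$ vanishes, so the image of $\nabla w_i^j$ is tangent to the sphere. Along tangent directions, the derivative of the projection is the identity. Hence (5) is exact there too, and $J^j=\nabla x^j$ by induction.

If $a_i^j=0$, then $A_i^j=0$. Otherwise $z_i^j=\lambda a_i^j/\|a_i^j\|$ near $y$, so that $Z_i^j=\lambda\Pi^\perp_{a_i^j}A_i^j/\|a_i^j\|$. □

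As observed in [10], the iteration (4) can be written
$$M(u^{j-1}-u^j)=\big(\Phi^\top(\Phi x^j-y)+\Gamma^\top z^j,\ a^j-\Gamma x^j\big). \tag{7}$$
We use this identity both for the iterates and for their derivatives.

**Lemma 7.** *Let $F=\operatorname{av}_j\Phi x^j-\hat\mu$ and $H=\mathrm{Id}-2P$. For a.e. $y$,*
$$\sum_{j=1}^k\big(2\|\Phi x^j-\hat\mu\|^2+\|u^j-u^{j-1}\|_M^2\big)\le\|u^\star\|_M^2, \tag{8}$$
$$\operatorname{av}_j\|\Phi J^j\|^2\le n,\qquad \operatorname{av}_j\|U^j-U^{j-1}\|_M^2\le n/2, \tag{9}$$
$$\operatorname{av}_j\|\Phi J^j-P\|^2\le\langle\nabla F,H\rangle+\operatorname{tr}(P-P^2)-\operatorname{av}_j\langle A^j,Z^j\rangle. \tag{10}$$
*In particular, $\mathcal E_k\le4n$, $\|F\|_{L^2}^2\le N/(2\bar k)$ and $\|\nabla F\|_{L^2}^2\le\mathcal E_k$.*

*Proof.* Take the inner product of (7) with $u^j-u^\star$. The right-hand side gives
$$\|\Phi x^j-\hat\mu\|^2+\langle a^j-\Gamma x^\star,z^j-z^\star\rangle,$$
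and the last term is non-negative by monotonicity of the normal cone. The left-hand side gives
$$\tfrac12\big(\|u^{j-1}-u^\star\|_M^2-\|u^j-u^\star\|_M^2-\|u^j-u^{j-1}\|_M^2\big).$$
Summing over $j$ proves (8).

Next, differentiate (7) and take the inner product with $U^j$. The terms in $\Gamma$ cancel. Since $U^0=0$, summation gives
$$\operatorname{av}_j\Big(\|\Phi J^j\|^2-\operatorname{tr}\Phi J^j+\langle A^j,Z^j\rangle+\tfrac12\|U^j-U^{j-1}\|_M^2\Big)\le0. \tag{11}$$
Every $n\times n$ matrix $B$ satisfies $\operatorname{tr}B\le\sqrt n\|B\|$ and $\operatorname{tr}B-\|B\|^2\le n/4$. With (6), this proves (9).

Finally, expand $\|\Phi J^j-P\|^2$ and bound $\operatorname{av}_j\|\Phi J^j\|^2$ by (11). This gives (10), because
$$\operatorname{tr}\Phi J^j-2\langle\Phi J^j,P\rangle+\|P\|^2=\langle\Phi J^j-P,H\rangle+\operatorname{tr}(P-P^2).$$
The last three bounds follow from (9), (8) and convexity. □

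When $b=1$, we have $P=P^2$, and only the term $\langle\nabla F,H\rangle$ needs to be bounded. It is linear in the gradient of a small function, so we integrate by parts. The regularity of $H$ is measured as follows.

*Definition* 8. Let $Y'$ be an independent copy of $Y$, and $y_\theta=\Phi x_0+Y\cos\theta+Y'\sin\theta$. The *noise sensitivity* of the Jacobian is
$$\omega(\theta)=\mathbb E\|P(y_\theta)-P(y)\|^2.$$

Denote by $f_{[l]}$ the component of degree $l$ in the Hermite expansion of $f$. We use two standard facts [16, Chapter 1]:
$$\mathbb E[f(y_\theta)\mid y]=\sum_l(\cos\theta)^lf_{[l]},\qquad \|(\nabla f)_{[l]}\|_{L^2}^2=(l+1)\|f_{[l+1]}\|_{L^2}^2 .$$
By the second one and the Cauchy–Schwarz inequality, a Lipschitz map $f$ and a matrix field $B$ satisfy
$$|\mathbb E\langle\nabla f,B\rangle|\le\|f\|_{L^2}\Big(\sum_l(l+1)\|B_{[l]}\|_{L^2}^2\Big)^{1/2}. \tag{12}$$
For Lipschitz $B$, the last sum equals $\|B\|_{L^2}^2+\|\nabla B\|_{L^2}^2$.

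**Proposition 9.** *Let $T_l=\sum_{l'\ge l}\|H_{[l']}\|_{L^2}^2$. Then $T_l\le n$ for all $l$, and $T_l\le6\,\omega(l^{-1/2})$ for $l\ge1$. For every integer $q\ge1$,*
$$\mathbb E\langle\nabla F,H\rangle\le\sqrt{\mathcal E_kT_q}+\Big(\frac N{2\bar k}\sum_{l<q}T_l\Big)^{1/2}. \tag{13}$$
*If $b=1$, it follows that*
$$\mathcal E_k\le T_q+\Big(\frac{2N}{\bar k}\sum_{l<q}T_l\Big)^{1/2}. \tag{14}$$

*Proof.* We have $\|H\|^2\le n$ and $\omega(\theta)=2\sum_l(1-\cos^l\theta)\|P_{[l]}\|_{L^2}^2$. For $\theta=l^{-1/2}$ and $l'\ge l$, we have $\cos^{l'}\theta\le e^{-1/2}$. Hence $T_l\le2\omega(\theta)/(1-e^{-1/2})\le6\omega(\theta)$.

Split $H$ into its parts of degree at least $q$ and less than $q$. Apply the Cauchy–Schwarz inequality to the first part and (12) to the second. Since $\sum_{l<q}(l+1)\|H_{[l]}\|_{L^2}^2\le\sum_{l<q}T_l$, this gives (13).

If $b=1$, then (10) gives $\mathcal E_k\le\mathbb E\langle\nabla F,H\rangle$. We conclude with $\sqrt{\mathcal E_kT_q}\le(\mathcal E_k+T_q)/2$. □

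**5. Stability of the Jacobian.** It remains to bound $\omega$.

**5.1. General case.** A function of moderate size and moderate algebraic complexity cannot vary quickly in many directions at once. The next lemma quantifies this.

**Lemma 10.** *Let $f:\mathbb R^n\to\mathbb R^{n'}$ be $C^1$ on an open set $\Omega$ of full measure. Consider all maps $\Psi:\mathbb R^n\to\mathbb R^n$ obtained by keeping $n$ coordinates of $\xi\mapsto(\xi,f(\xi))$. Assume that each equation $\Psi(\xi)=v$ has at most $K$ solutions in $\Omega$ with $\det\nabla\Psi(\xi)\neq0$. Then*
$$\mathbb E\log\det\big(\mathrm{Id}+\nabla f(Y)^\top\nabla f(Y)\big)\le\mathbb E\|f(Y)\|^2+2\log(2^{n+n'}K).$$

*Proof.* Let $\phi$ be the standard Gaussian density. The change of variables formula gives $\int_\Omega|\det\nabla\Psi|\,\phi(\Psi)\le K$. Moreover, $\phi(\Psi(\xi))\ge\phi(\xi)e^{-\|f(\xi)\|^2/2}$. By the Cauchy–Binet formula,
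$$\det(\mathrm{Id}+\nabla f^\top\nabla f)^{1/2}\le\sum_\Psi|\det\nabla\Psi|.$$
Summing over the at most $2^{n+n'}$ maps $\Psi$, we obtain
$$\mathbb E\big[\det(\mathrm{Id}+\nabla f^\top\nabla f)^{1/2}e^{-\|f\|^2/2}\big]\le2^{n+n'}K.$$
Jensen's inequality concludes. □

To bound $K$, we use Milnor's theorem [15]. It implies that a subset of $\mathbb R^D$ defined by polynomial equations of degree at most 3 has at most $5^D$ connected components. Any linear projection of such a set then has at most $5^D$ isolated points.

The pair $(x,z)$ is a primal-dual solution of (2) if and only if there are $\nu,\zeta\in\mathbb R^m$ with
$$\Phi^\top(\Phi x-y)+\Gamma^\top z=0,\qquad\Gamma_ix=\nu_i^2z_i,\qquad\|z_i\|^2+\zeta_i^2=\lambda^2,\qquad\nu_i\zeta_i=0. \tag{15}$$
This system has degree 3 and at most $3N$ unknowns besides $y$.

**Proposition 11.** *Let $\Phi,\Gamma,b$ be arbitrary and $0<\theta\le1/2$. There is a random orthogonal projector $Q$ such that*
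$$\mathbb E\operatorname{rank}Q\le\frac{CN}{\log(1/\theta)},\qquad\|(P(y_\theta)-P(y))(\mathrm{Id}-Q)\|_{\rm op}\le2\sqrt\theta .$$
*Consequently, $\omega(\theta)\le CN/\log(1/\theta)$.*

*Proof.* Fix $Y'$ and consider $f(Y)=(\hat\mu(y_\theta)-\hat\mu(y))/\theta$. Its Jacobian is $\Delta/\theta$, where $\Delta=P(y_\theta)\cos\theta-P(y)$.

Write (15) once for $y$ and once for $y_\theta$. Then $f$ is linear in the unknowns, and so is each equation $\Psi=v$. The solution set of $\Psi=v$ is thus the projection of an algebraic subset of $\mathbb R^D$, $D\le7N$, defined in degree 3. Solutions with $\det\nabla\Psi\ne0$ are isolated, so Lemma 10 applies with $K=5^{7N}$.

Now average over $Y'$. Since $\mathbb E\|f\|^2\le\mathbb E\|y_\theta-y\|^2/\theta^2\le n$, we get
$$\mathbb E\log\det(\mathrm{Id}+\Delta^\top\Delta/\theta^2)\le CN.$$
Let $Q$ project on the right singular vectors of $\Delta$ with singular value larger than $\sqrt\theta$. Each of them contributes at least $\log(1/\theta)$ to the left-hand side, which bounds the rank. The second bound follows from $1-\cos\theta\le\sqrt\theta$. Finally, $\|P(y_\theta)-P(y)\|_{\rm op}\le1$, so $\omega(\theta)\le\mathbb E\operatorname{rank}Q+4\theta n$. □

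*Proof of Theorem 2(i).* If $\bar k<16$, use $\mathcal E_k\le4n$. Otherwise take $q=\lceil\bar k^{1/2}\rceil$ in (14). Propositions 9 and 11 give $T_q\le CN/\log\bar k$. The second term of (14) is at most $(2Nqn/\bar k)^{1/2}\le CN\bar k^{-1/4}$. □

**5.2. Anisotropic total-variation.** On a graph, the sensitivity decays polynomially.

**Proposition 12.** *Under the assumptions of Theorem 2(ii), for all $0<\theta\le1$,*
$$\omega(\theta)\le6\,p^{1/3}(m\kappa\theta)^{2/3}.$$

*Proof.* For an edge $e$, let $v_e=(\Gamma_e\Phi^+)^\top$ and $\varphi_e(y)=\Gamma_e\hat x(y)=\langle v_e,\hat\mu(y)\rangle$. Then $\|v_e\|\le\sqrt2\|\Phi^+\|_{\rm op}$, and the gradient of $\varphi_e$ is $Pv_e$. The function $\varphi_e$ is non-decreasing in the direction $v_e$, with directional derivative $\|Pv_e\|^2$. Integrating along the lines parallel to $v_e$, on which the conditional density of $y$ is at most $(2\pi)^{-1/2}$, gives for $t>0$
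$$\mathbb E\big[\mathbf 1_{\{|\varphi_e|<t\}}\|Pv_e\|^2\big]\le\frac{2t\|v_e\|}{\sqrt{2\pi}}. \tag{16}$$

Call *plateau* of $y$ a connected component of the graph restricted to the edges with $\varphi_e(y)=0$. The indicators $1_{\mathcal C}$ of the plateaus form a basis of $\mathcal T(y)$. We say that $\mathcal C$ is *lost* if $1_{\mathcal C}\notin\mathcal T(y_\theta)$.

Write $P'=P(y_\theta)$. We have $\|P-P'\|^2=\|(\mathrm{Id}-P')P\|^2+\|(\mathrm{Id}-P)P'\|^2$, and the two terms have the same law. The first is at most $\dim\mathcal T(y)-\dim(\mathcal T(y)\cap\mathcal T(y_\theta))$, hence at most the number of lost plateaus.

Fix $\ell>0$. At most $p/\ell$ plateaus have more than $\ell$ vertices. Let $\mathcal C$ be a lost plateau with at most $\ell$ vertices. There is a first angle $\vartheta^*\le\theta$ at which $\varphi_e(y_{\vartheta^*})=0$ for some boundary edge $e$ of $\mathcal C$. Let $\mathcal A_e$ be the event that $e$ arises in this way. An edge borders at most two plateaus, so
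$$\omega(\theta)\le2\Big(\frac p\ell+2\sum_e\mathbb P(\mathcal A_e)\Big).$$

On $\mathcal A_e$, we have $1_{\mathcal C}\in\mathcal T(y_\vartheta)$ for $\vartheta<\vartheta^*$. Almost surely, for a.e. such $\vartheta$,
$$\|P(y_\vartheta)v_e\|\ge\frac{|\langle v_e,\Phi1_{\mathcal C}\rangle|}{\|\Phi1_{\mathcal C}\|}\ge\varrho:=\frac1{\|\Phi\|_{\rm op}\sqrt\ell}.$$
During this time, $|\varphi_e(y_\vartheta)|$ goes from a positive value to zero. Writing $\dot y_\vartheta$ for the derivative in $\vartheta$, we deduce
$$\mathbf 1_{\mathcal A_e}\le\liminf_{t\to0}\frac1t\int_0^\theta\mathbf 1_{\{|\varphi_e(y_\vartheta)|<t,\ \|P(y_\vartheta)v_e\|\ge\varrho\}}\,|\langle P(y_\vartheta)v_e,\dot y_\vartheta\rangle|\,d\vartheta .$$
The vector $\dot y_\vartheta$ is standard Gaussian and independent of $y_\vartheta$, which has the law of $y$. Fatou's lemma and (16) give
$$\mathbb P(\mathcal A_e)\le\theta\sqrt{\frac2\pi}\;\frac1\varrho\;\frac{2\|v_e\|}{\sqrt{2\pi}}\le\kappa\theta\sqrt\ell .$$
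We conclude by choosing $\ell=(p/(m\kappa\theta))^{2/3}$. □

*Proof of Theorem 2(ii).* If $\bar k<1$, use $\mathcal E_k\le4n$. Propositions 9 and 12 give $T_l\le CN\kappa^{2/3}l^{-1/3}$ for $l\ge1$. Then (14) becomes
$$\mathcal E_k\le CN\big(\kappa^{2/3}q^{-1/3}+\bar k^{-1/2}\kappa^{1/3}q^{1/3}\big).$$
Take $q=\lceil\kappa^{1/2}\bar k^{3/4}\rceil$. □

**6. Conclusion.** We have given finite-time guarantees for the solver behind CLEAR, with no threshold and no margin assumption. Over all $\ell_1$ analysis problems, the worst-case Jacobian error is of order $N/\log k$, while aniso-TV enjoys a polynomial rate. Since the bounds concern the whole Jacobian, they also apply to the degrees of freedom computed along the iterations, as used for risk estimation in [17].

We do not know whether the exponent $1/4$ is optimal for aniso-TV. Whether iso-TV admits a polynomial rate, and whether part (iii) extends to non-injective $\Phi$, are left open.

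**Appendix A. Proof of Theorem 2(iii).** We take $s=1$, and $k\ge32$ since $\mathcal E_k\le4n$ covers the other values. We write $\lesssim$ for an inequality up to a factor $\Theta^C$, and set
$$\theta=k^{-1/5},\qquad t=\theta^{1/2}.$$
The term $\operatorname{tr}(P-P^2)$ in (10) no longer vanishes and must be compensated by $\langle A^j,Z^j\rangle$. We begin with a lemma showing that the blocks of small amplitude contribute little to (3).

**Lemma 13.** *Let $G$ be the part of the sum (3) that comes from the blocks with $0<\|\hat a_i\|\le2t$. Then*
$$\mathbb E\operatorname{tr}G\le\frac{CN}{\log k}+2\lambda n\sqrt t.$$

*Proof.* Define $f_i=\hat a_i/\|\hat a_i\|$ for $i\in\mathcal I$, and $f_i=0$ otherwise. Let $\Omega$ be an open set of full measure on which $\hat x$ is smooth and $\mathcal I$ is locally constant.

Near a point of $\Omega$ with support $\mathcal I$, every solution of (15) satisfies $f_{\mathcal I}=z_{\mathcal I}/\lambda$. For each of the $2^m$ supports, we add to (15) the linear equations $\Psi=v$ written with this expression of $f$. Milnor's theorem shows that Lemma 10 applies with $K=2^m5^{4N}$. Since $\|f\|^2\le m$, the matrix $\nabla f$ has on average at most $CN/\log(1/t)$ singular values larger than $t^{-1/4}$.

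For $i\in\mathcal I$, we have $\nabla f_i=\Pi^\perp_{\hat a_i}\Gamma_iJ/\|\hat a_i\|$. Thus $G\preceq2\lambda t\,\nabla f^\top\nabla f$. By (3), we also have $G\preceq\mathrm{Id}/4$. Compute the trace in a basis of right singular vectors of $\nabla f$, using the second bound for the large singular values and the first for the others. □

*Proof of Theorem 2(iii). Step 1: preliminary bounds.* The map $\hat a=\Gamma\Phi^+\hat\mu$ has Lipschitz constant $\lesssim1$. The second component of (7), together with (8), gives the first bound below. Its derivative, together with (9), gives the second:
$$\operatorname{av}_j\mathbb E\|a^j-\hat a\|^2\lesssim N/k,\qquad\operatorname{av}_j\|A^j\|^2\lesssim N. \tag{17}$$

*Step 2: truncation.* Let $\chi(\rho)=\min\{1,\max(\rho-1,0)\}$. For $v\in\mathbb R^b$, define
$$S(v)=\chi(\|v\|/t)\,(\lambda/\|v\|)^{1/2}\,\Pi_v^\perp,\qquad S(0)=0.$$
This map has norm $\lesssim t^{-1/2}$ and Lipschitz constant $\lesssim t^{-3/2}$. We let it act block by block, and set
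$$W=S(\hat a)\Gamma J,\qquad V^j=S(a^j)A^j-W,\qquad\mathcal V=\operatorname{av}_j\|V^j\|_{L^2}^2.$$
By (3), $W^\top W\preceq\mathrm{Id}/4$ and $\operatorname{tr}(P-P^2)\le\|W\|^2+\operatorname{tr}G$. By (6), $\langle A^j,Z^j\rangle\ge\|W+V^j\|^2$. Hence (10) yields
$$\mathcal E_k+\mathcal V\le\mathbb E\langle\nabla F,H\rangle+\mathbb E\operatorname{tr}G-2\operatorname{av}_j\mathbb E\langle V^j,W\rangle. \tag{18}$$

*Step 3: regularization of $W$.* Primes denote evaluation at $y_\theta$. Let $\overline W=\mathbb E[W'\mid y]$. Each block satisfies $\|\overline W_i\|^2\le b/4$. Since $l\cos^{2l}\theta\le\theta^{-2}$, we also have $\|\nabla\overline W\|_{L^2}^2\le n/\theta^2$.

Let $Q$ be given by Proposition 11. As $\|W'-W\|_{\rm op}\le1$, we have $\|(W'-W)Q\|^2\le\operatorname{rank}Q$. On the other hand,
$$W'-W=(S(\hat a')-S(\hat a))\Gamma J'+S(\hat a)\Gamma\Phi^+(P'-P).$$
Each block of $\Gamma J'$ has norm $\lesssim1$, so that
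$$\|(W'-W)(\mathrm{Id}-Q)\|^2\lesssim t^{-3}\|\hat a'-\hat a\|^2+n\theta/t.$$
Moreover, $\mathbb E\|\hat a'-\hat a\|^2\lesssim n\theta^2$. By Jensen's inequality,
$$\|W-\overline W\|_{L^2}^2\le\frac{CN}{\log k}+\Theta^CNk^{-1/10}. \tag{19}$$

*Step 4: the cross term.* With $B=S(\hat a)\overline W$, we have
$$\langle V^j,W\rangle=\langle V^j,W-\overline W\rangle+\langle(S(a^j)-S(\hat a))A^j,\overline W\rangle+\langle\nabla(a^j-\hat a),B\rangle .$$
We bound the three terms in absolute value, after taking expectations and averaging over $j$.

The first is at most $\sqrt{\mathcal V}\,\|W-\overline W\|_{L^2}$.

The second is pointwise $\lesssim t^{-3/2}\sum_i\|a_i^j-\hat a_i\|\,\|A_i^j\|$. By (17), its mean is $\lesssim Nt^{-3/2}k^{-1/2}\le Nk^{-1/4}$.

For the third, the product rule and Step 3 give
$$\|B\|_{L^2}^2+\|\nabla B\|_{L^2}^2\lesssim N(t^{-3}+t^{-1}\theta^{-2})\lesssim Nk^{1/2}.$$
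By (12) and (17), its mean is $\lesssim Nk^{-1/4}$.

*Step 5: conclusion.* Take $q=\lceil\theta^{-2}\rceil$ in (13). Then $T_q\le CN/\log k$ by Propositions 9 and 11, and the last term of (13) is $\lesssim Nk^{-3/10}$. Inserting this, Lemma 13 and Step 4 in (18) gives
$$\mathcal E_k+\mathcal V\le\sqrt{\mathcal E_kT_q}+2\sqrt{\mathcal V}\,\|W-\overline W\|_{L^2}+\frac{CN}{\log k}+\Theta^CNk^{-1/20}.$$
Young's inequality and (19) complete the proof. □

**Appendix B. Proof of Theorem 4.** Constants may now depend on $\sigma$ and $\tau$. We first approximate a curved regularizer with few $\ell_1$ terms, adapting the folding constructions of [1, 20].

Let $x=(v_0,c,v_1,\dots,v_L)$ and $\Phi x=(v_0,c)$. Set $c_l=2^{-l}c$ and $t_l=v_{l+1}+c_{l+1}$. Define $\Gamma_0$, with $3L+1$ rows, by
$$\|\Gamma_0x\|_1=\sum_{l=0}^{L-1}2^{-l}\big(|t_l-v_l|+|t_l+v_l|+|c_l-t_l|\big)+2^{1-L}|v_L| .$$
Summing the squared norms of the rows gives $\|\Gamma_0\|^2<9$. Let $g_L(v_0,c)$ be the minimum of $\|\Gamma_0x\|_1$ over $v_1,\dots,v_L$.

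**Lemma 14.** *This minimum is attained at a point with $|v_l|\le2^{-l}|c|$ for all $l\ge1$. If $c>0$ and $|v_0|\le c$, then*
$$|g_L(v_0,c)-g(v_0,c)|\le2\cdot4^{-L}c,\qquad\text{where } g(v,c)=\frac{v^2}c+\frac{5c}3 .$$

*Proof.* By symmetry, assume $c\ge0$. We have $g_L(v_0,c)=G_0(v_0)$, where $G_L(v)=2|v|$ and
$$G_l(v)=\min_t\big[2\max(|t|,|v|)+\psi_l(t)\big],\qquad\psi_l(t)=|c_l-t|+\tfrac12G_{l+1}(t-c_{l+1}).$$
Each $G_l$ is 2-Lipschitz. Hence $\psi_l$ is 2-Lipschitz, non-increasing on $(-\infty,c_l]$ and non-decreasing on $[c_l,\infty)$. The minimum is therefore attained at $t=\min(|v|,c_l)$, which gives $|v_{l+1}|\le c_{l+1}$.

If $|v_0|\le c$, then $t_l=|v_l|$ for all $l$. The $l$-th parenthesis in $\|\Gamma_0x\|_1$ equals
$$|v_l|+c_l=\frac{v_l^2}{c_l}-\frac{v_{l+1}^2}{2c_{l+1}}+\frac{5c_l}4 .$$
The weighted sum telescopes to
$$g_L=\frac{v_0^2}c+\frac53(1-4^{-L})c+2^{-L}\Big(2|v_L|-\frac{v_L^2}{c_L}\Big),$$
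and the last term lies in $[0,4^{-L}c]$. □

*Proof of Theorem 4.* Set $L=\lceil3\log_2k\rceil$ and $h_0=k^{-2}$, with $k$ large. We first treat $r=1$.

*Step 1: the Jacobian oscillates.* The prediction for $(\Phi,\Gamma_0)$ is $\mu_L=\operatorname{prox}_{g_L}$. Its Jacobian $P_L$ is a.e. an orthogonal projector.

Let $\xi_0=(1,2)$ and $e=\xi_0+\nabla g(\xi_0)=(2,41/12)$. For $y$ near $e$, let $\mu_\infty(y)$ be the solution of $\xi+\nabla g(\xi)=y$ near $\xi_0$. This map is smooth, and we denote its Jacobian by $P_\infty$.

On a fixed disc around $\xi_0$, the convex functions $\frac12\|\cdot-y\|^2+g_L$ and $\frac12\|\cdot-y\|^2+g$ differ by $O(4^{-L})$. The second is 1-strongly convex. The first is thus larger on a circle of radius $O(2^{-L})$ around $\mu_\infty(y)$ than at its center. It follows that $\|\mu_L-\mu_\infty\|=O(2^{-L})$ on a fixed neighborhood of $e$.

We have $P_\infty(e)=(\mathrm{Id}+\nu\nu^\top)^{-1}$ with $\nu=(1,-1/2)$, and $\langle e,\nu\rangle=7/24\ne0$. Therefore $\|P_\infty(e)e\|^2<\langle P_\infty(e)e,e\rangle$. So $P_\infty(e)e$ lies at a positive distance $4\delta$ from the circle $\{\xi:\|\xi\|^2=\langle\xi,e\rangle\}$. This circle contains $P_L(y)e$ for a.e. $y$.

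For a.e. $y$ near $e$,
$$\frac1{h_0}\int_0^{h_0}P_L(y-he)e\,dh=\frac{\mu_L(y)-\mu_L(y-h_0e)}{h_0}=P_\infty(y)e+O(1/k).$$
Choose a ball $\mathfrak B$ centered at $e$, of fixed small radius at most $\delta/2$. For large $k$ and a.e. $y\in\mathfrak B$, the average above is within $\delta$ of $P_\infty(e)e$, hence at least $3\delta$ away from $P_L(y)e$. By Fubini's theorem, some $h\in(0,h_0]$ satisfies
$$\int_{\mathfrak B}\|P_L(y)e-P_L(y-he)e\|\,dy\ge3\delta|\mathfrak B| .$$
Put $\eta=h/(\sqrt2-1)$ and $\mathfrak B'=\mathfrak B+\eta e$. For large $k$, we have $\|y-e\|\le\delta$ on $\mathfrak B'$. Therefore
$$\int_{\mathfrak B'}\|P_L(y-\eta e)y-P_L(y-\sqrt2\eta e)y\|\,dy\ge2\delta|\mathfrak B| . \tag{20}$$

*Step 2: two problems with different re-fittings.* Define $\Gamma^{(1)}$ by appending to $\Gamma_0$ the two rows $\eta e^\top\Phi$ and $0$. Define $\Gamma^{(2)}$ by appending two copies of the row $\eta e^\top\Phi/\sqrt2$. Both have squared operator norm less than 10.

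They add $\eta|\langle e,\Phi x\rangle|$ and $\sqrt2\eta|\langle e,\Phi x\rangle|$, respectively, to the objective. Since $\langle e,\mu_L\rangle>0$ near $e$, their predictions on a neighborhood of $\mathfrak B'$ are $\mu_L(y-\eta e)$ and $\mu_L(y-\sqrt2\eta e)$. Thus (20) compares their re-fittings.

For both problems, $\|\hat\mu(y)\|\le\|y\|$. By Lemma 14, there is a primal solution with squared norm at most $2\|y\|^2$. Every dual solution has squared norm at most $m$. Hence
$$\|u^\star\|_M^2=O(m+\|y\|^2). \tag{21}$$

*Step 3: the solver does not distinguish them.* Let $y\in\mathfrak B'$. By (8) and (21), $\|\Phi x^j\|=O(\sqrt L)$ for all $j$. For $j\le k$, the two added coordinates of $w^j$ therefore have norm $O(\eta k\sqrt L)$. This is less than 1 for large $k$, so the projection in (4) and the rule (5) act as the identity on them.

The operator $\Gamma^{(2)}$ is obtained from $\Gamma^{(1)}$ by a rotation of these two coordinates. By induction, the dual iterates of the two problems differ by this rotation, and $x^j$ and $J^j$ coincide for $j\le k$. In particular, $\bar x^k$ is the same for both.

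By (20) and the triangle inequality, one of the two problems satisfies
$$\int_{\mathfrak B'}\|\Phi\bar x^k-Py\|\,dy\ge\delta|\mathfrak B|.$$
The Gaussian density is bounded below on $\mathfrak B'$, so $\mathbb E[\mathbf 1_{\mathfrak B'}\|\Phi\bar x^k-Py\|^2]$ is bounded below by a positive constant. The same holds for $\mathcal E_k$, because $\|y\|$ is bounded on $\mathfrak B'$ and
$$\|\Phi\bar x^k-Py\|^2\le\|y\|^2\operatorname{av}_j\|\Phi J^j-P\|^2.$$

*Step 4: general $r$.* Take the block-diagonal sum of $r$ copies of this problem. The iterations decouple, so both errors are multiplied by $r$. The operator norm of $\Gamma$ is unchanged, $N=r(4L+7)$, and (21) gives $\mathbb E\|u^\star\|_M^2=O(N)$. □
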